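# The Price of a Drifting Noise Geometry in Stochastic Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev (2026) proved dimension-independent rates for Leon, a projection-free variant of One-sided Shampoo, and for its accelerated version. These rates assume that one operator bounds the gradient noise at every point. We determine the optimal complexity when such an operator exists only on each ball of radius $r$. For convex Hölder smooth problems over a spectral ball or a box of radius $\mathcal R$, and for small $\epsilon$, the dimension-independent oracle complexity is
$$\Theta\big(T+\min\{T,\,1+\mathcal R/r\}\,\sigma^2\mathcal R^2/\epsilon^2\big),$$
where $T$ is the noise-free complexity and $\sigma$ is the noise level. At $r=0$ the usual sum becomes a product, and smooth problems cost $\epsilon^{-5/2}$ instead of $\epsilon^{-2}$. In the spectral geometry we prove an analogous formula for non-smooth non-convex problems, where $\epsilon^{-3}$ becomes $\epsilon^{-5}$. The lower bounds hold with Gaussian noise and exact function values, for all randomized algorithms whose queries and output stay in a ball of arbitrary dimension-independent radius. Mini-batched versions of Leon attain them.

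## 1 Introduction

Matrix preconditioning allows SGD to exploit low-rank structure in the gradient noise (An et al., 2025). Jiang et al. (2026) introduced Leon, which does this over the spectral ball without projections. Kovalev (2026) accelerated Leon and showed that it solves convex $(\mathcal L,\nu)$-Hölder smooth problems with
$$\mathcal O\big(T+\sigma^2\mathcal R^2/\epsilon^2\big)\ \text{ stochastic gradients},\qquad T=(\mathcal L\mathcal R^{1+\nu}/\epsilon)^{2/(1+3\nu)}.\tag{1}$$
He also obtained an $\mathcal O(\epsilon^{-3})$ bound for non-smooth non-convex problems. Both exponents match the Euclidean lower bounds, so we look for room to improve in the assumptions.

**Fixed vs drifting noise geometry.** Bound (1) requires a single unit-trace operator $\mathbf B$ such that the noise $\eta(x)$ satisfies $\mathbb E\|\eta(x)\|^2_{\mathbf B^{-1}}\le\sigma^2$ for all $x$. Kovalev and Borodich (2025) make the same assumption for Muon. Its motivation is that the noise has low rank. But low rank observed at a point gives an operator for that point only, and the dominant subspace may move with $x$. The issue does not arise for scalar stepsizes, where there is only one admissible $\mathbf B$.

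> **Question 1.** Do the rates survive if $\mathbf B$ depends on the point? If not, how quickly may it change, and what is the optimal complexity?

**Existing lower bounds.** The two terms of (1) come from separate hard instances (Nemirovski and Yudin, 1983). Under moment bounds on a fixed norm of the noise, dimension-dependent lower bounds are known for the box (Agarwal et al., 2012), for normalized steepest descent (Xie et al., 2025), and for the nuclear norm (Hübler et al., 2026). These do not settle Question 1, where the complexity turns out to remain dimension-independent. For Euclidean non-smooth non-convex problems, Cutkosky et al. (2023) proved that $\epsilon^{-3}$ is optimal. Kornowski (2026) proved the same for zero-respecting methods with exact gradients.

**Multiplying the two costs.** The closest technique to ours is that of Arjevani et al. (2023). They make each link of a non-convex chain expensive through an oracle that reveals it rarely and with a large amplitude. Gaussian noise cannot hide a link in this way. Every sample is slightly correlated with the hidden direction, and a slight correlation suffices to advance along the classical convex chains.

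> **Question 2.** Can the deterministic and statistical costs multiply for convex problems with Gaussian noise?

**Summary of contributions.** We answer both questions for algorithms confined to a ball of arbitrary dimension-independent radius, and for small enough $\epsilon$.

**(i)** We construct a convex *lock*, which can be opened only by finding a hidden direction up to a constant angle. Chained locks must be opened in order, and each has a full sampling cost under Gaussian noise (Section 3).

**(ii)** Suppose that each ball of radius $r$ has its own noise operator. On the spectral ball and on the box, we show that the second term of (1) must be multiplied by $\Theta(\min\{T,1+\mathcal R/r\})$. Accelerated Leon with mini-batches attains this bound (Section 4).

**(iii)** For $(\gamma,\epsilon)$-stationary points of $\mathcal G$-Lipschitz functions in the spectral geometry, the corresponding factor is $\Theta(\min\{\mathcal G^2/\epsilon^2,1+\gamma/r\})$ (Section 5).

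The new content is the dependence on $r$. The noise-free terms have the known counterparts cited above. We borrow the smoothed maximum with offsets from Guzmán and Nemirovski (2015), and the use of randomly hidden directions from Woodworth and Srebro (2016).

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_{\mathbf B}^2=\langle x,\mathbf Bx\rangle$. We write $\mathrm{out}(x)$ for the operator $x\langle x,\cdot\rangle$, and $[t]_a^b$ for $t$ clipped to $[a,b]$. The constants in $\mathcal O,\Omega,\Theta$, as well as $c$ and $C$, are absolute. We set $1/0=\infty$.

## 2 Preliminaries

Let $\mathcal X=\mathbb R^{m\times n}$. We consider two spaces $\mathcal H$ of preconditioners, each with a norm $\rho$ and its dual $\rho_*$.

- **Spectral geometry.** $\mathcal H$ consists of left multiplications by symmetric matrices, $\rho(x)=\|x\|_{\rm op}/\sqrt n$, and $\rho_*(g)=\sqrt n\|g\|_{\rm nuc}$.
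- **Diagonal geometry.** $\mathcal H$ consists of entrywise multiplications, and $\rho,\rho_*$ are the entrywise $\ell_\infty$ and $\ell_1$ norms.

Let $Q_{\mathcal R}=\{x:\rho(x)\le\mathcal R\}$. Let $\mathcal B$ be the set of positive definite $\mathbf B\in\mathcal H$ that have trace 1 as operators on $\mathcal X$. For a positive probability vector $p\in\mathbb R^m$, the operator $\mathbf B_p\in\mathcal B$ multiplies row $j$ by $p_j/n$. Uniform $p$ gives $\mathbf B_0=\mathbf I/(mn)$.

For a finite sequence in $\mathcal X$, put $\|(a_k)\|_{\mathcal H}=\operatorname{tr}\sqrt{\sum_k\mathrm{proj}_{\mathcal H}(\mathrm{out}(a_k))}$. This is a norm. In the spectral geometry it equals $\sqrt n\|[a_0,a_1,\dots]\|_{\rm nuc}$, and in the diagonal geometry it is a sum of Euclidean norms. On one-term sequences it equals $\rho_*$. The Cauchy–Schwarz inequality for the trace gives
$$\|(a_k)\|_{\mathcal H}^2\le\sum\nolimits_k\|a_k\|^2_{\mathbf B^{-1}}\qquad\text{for all }\mathbf B\in\mathcal B.\tag{2}$$

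A query at $x$ returns $f(x)$ and $\nabla f(x)+\eta(x)$, with fresh randomness in each call.

**Assumption 1** ($(\sigma,r)$-noise). We have $\mathbb E\,\eta(x)=0$, and there is a measurable map $\mathbf B(\cdot):\mathcal X\to\mathcal B$ such that
$$\mathbb E\|\eta(x)\|^2_{\mathbf B(\hat x)^{-1}}\le\sigma^2\qquad\text{whenever }\rho(x-\hat x)\le r.$$

The case $r=\infty$ is the variance assumption of Kovalev (2026). The case $r=0$ is its pointwise version. In the diagonal geometry, for example, it bounds the sum of the entrywise standard deviations at each point.

The *dimension-independent complexity* of a problem class is the least $N$ with the following property. There are a radius $\Lambda<\infty$ and a randomized algorithm that, for all $m,n$ and all instances, succeeds with probability at least $1/2$ using at most $N$ queries, with the queries and the output in $Q_\Lambda$. The radius may depend on every parameter except $m$ and $n$.

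Let $\hat\nabla f(z)$ be the average of $b$ stochastic gradients at $z$. Our upper bounds use the variance bound through the following lemma.

**Lemma 1.** *Fix $\ell$ rounds in which an algorithm computes $\hat\nabla f(z_k)=\nabla f(z_k)+\eta_k$. Suppose that $\ell=1$, or that all $z_k$ lie within $\rho$-distance $r$ of a point determined before these rounds. Under Assumption 1, for deterministic $c_k\in[0,1]$,*
$$\mathbb E\|(c_k\eta_k)\|_{\mathcal H}\le\sigma\sqrt{\ell/b},\qquad \mathbb E\rho_*\Big(\sum\nolimits_k\eta_k\Big)\le\sigma\sqrt{\ell/b}.$$

## 3 Chains of Locks

### 3.1 Locks and Their Cost

Put $\tau=1/(20m)$. We place locks $i=1,\dots,I$ in rows $j(i)\in\{1,\dots,m\}$. For $\beta\in\mathbb R^I$, let
$$\|\beta\|_{\rm row}=\max_j\Big(\sum\nolimits_{i:\,j(i)=j}\beta_i^2\Big)^{1/2}.$$

Let $d,M$ be large integers, let $H$ be the least power of two with $H\ge IM$, and set $n=dH$. Give each lock its own list of $M$ rows of an $H\times H$ Hadamard matrix, with the lists disjoint. Independently for each lock, draw $h_i$ uniformly from its list and draw a *key* $v_i\sim\mathcal N(0,\mathbf I_d/d)$. View row $j$ of $x$ as a $d\times H$ matrix $X_j$, and define
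$$Z_ix=\frac{X_{j(i)}h_i}{\sqrt{nH}},\qquad y_i(x)=\tfrac14\sqrt{\tau^2+\|Z_ix\|^2}-\langle v_i,Z_ix\rangle .$$
The function $y_i$ is convex. It is negative only if $Z_ix$ lies in a circular cone around the key, so a weak estimate of the key does not make it negative at any scale. Its gradient is
$$\nabla y_i(x)=Z_i^*a_i,\qquad a_i=\frac{Z_ix}{4\sqrt{\tau^2+\|Z_ix\|^2}}-v_i .$$

Let $u_i=\operatorname{sign}(v_i)/\sqrt d$. We call the keys *regular* if $\|v_i\|\le7/4$ and $\langle v_i,u_i\rangle\ge3/4$ for all $i$. By Bessel's inequality, $\sum_{j(i)=j}\|Z_ix\|^2\le\|X_j\|^2/n\le\rho(x)^2$. Hence regular keys satisfy
$$\|a_i\|\le2,\qquad\langle a_i,u_i\rangle\le-\tfrac12,\qquad\|y(x)-y(x')\|_{\rm row}\le2\rho(x-x').\tag{3}$$
Since $Z_iZ_i^*=\mathbf I_d/n$ and $Z_iZ_l^*=0$ for $i\ne l$, we have
$$\Big\|\sum\nolimits_iZ_i^*\xi_i\Big\|^2_{\mathbf B_p^{-1}}=\sum\nolimits_i\|\xi_i\|^2/p_{j(i)}\qquad\text{for all }\xi_i\in\mathbb R^d.\tag{4}$$

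Finally, put $x^\beta=n\sum_i\beta_iZ_i^*u_i$. Each matrix $nZ_i^*u_i$ has one non-zero row, and these rows are mutually orthogonal sign vectors. Therefore
$$Z_ix^\beta=\beta_iu_i,\qquad\rho(x^\beta)=\|\beta\|_{\rm row}.\tag{5}$$
The second identity always holds in the spectral geometry. It holds in the diagonal geometry when each row carries one lock.

Given a $C^1$ function $F:\mathbb R^I\to\mathbb R$, a continuous map $\lambda:\mathbb R^I\to\mathbb R^I$ and $s\ge0$, our instance is
$$f_\circ(x)=F(y(x)),\qquad\eta(x)=s\sum\nolimits_i\lambda_i(y(x))\,Z_i^*\zeta_i,\qquad\zeta_i\overset{\rm iid}\sim\mathcal N(0,\mathbf I_d/d).\tag{6}$$

**Definition 1.** Let $\Omega_i=\{y:y_i\ge0,\ |y_l|\le\tau\text{ for all }l>i\}$. Lock $i$ is a *guard* if the following hold on $\Omega_i$:

- $F$, $\nabla F$ and $\lambda$ do not depend on $(y_l)_{l>i}$;
- $\partial_lF=\lambda_l=0$ for $l>i$, and $\lambda_i=\partial_iF$.

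The next lemma shows that each guard costs $\Omega(1+s^2)$ queries.

**Lemma 2.** *Let $i_1<\dots<i_\Gamma$ be guards and let $\ell=1+\lfloor s^2/128\rfloor$. For suitable $d,M$, polynomial in $I,\ell,\Lambda/\tau$, the following holds. For every randomized algorithm that makes fewer than $\Gamma\ell$ queries and keeps its queries and output $\hat x$ in $Q_\Lambda$, there is an instance (6) with regular keys on which $y(\hat x)\in\Omega_{i_\Gamma}$ with probability at least $0.9$.*

### 3.2 An Ordered Smooth Maximum

We combine locks with a smooth maximum in which an early argument can mask all later ones exactly. Let $\phi(t)=\tau e^{t/\tau}$ for $t\le0$ and $\phi(t)=\tau+t$ for $t\ge0$. For $w\in\mathbb R^m$, put $w_j'=w_j-5\tau j$ and
$$U_m=w_m'+\tau,\qquad U_j=U_{j+1}+\phi(w_j'-U_{j+1}),\qquad U(w)=U_1 .$$
Also let $\pi(w)$ be the probability vector proportional to $(e^{w_j'/\tau})_j$.

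**Lemma 3.** *The function $U$ is convex and $C^1$, and $\nabla U(w)$ is a probability vector. Moreover:*

**(i)** *Approximation: $\max_jw_j-\frac14\le U(w)\le\max_jw_j$.*

**(ii)** *Masking: on the set where $w_j\ge-\tau$ and $w_l\le2\tau$ for all $l>j$, both $U$ and $\nabla U$ depend only on $w_1,\dots,w_j$, and $\partial_lU=0$ for $l>j$.*

**(iii)** *Domination: $\partial_jU(w)\le e^{1+2\|w-\hat w\|_\infty/\tau}\pi_j(\hat w)$ for all $w,\hat w$.*

**(iv)** *Smoothness: $\|\nabla U(w)-\nabla U(\hat w)\|_1\le\frac4\tau\|w-\hat w\|_\infty$.*

## 4 Optimal Complexity for Convex Problems

### 4.1 Problem and Assumptions

The goal is to find $\hat x\in Q_{\mathcal R}$ with $f(\hat x)-f^*\le\epsilon$, where $f^*=\min_{Q_{\mathcal R}}f$.

**Assumption 2.** The function $f:\mathcal X\to\mathbb R$ is convex. For some $\mathbf B\in\mathcal B$, its (sub)gradients satisfy $\|\nabla f(x)-\nabla f(x')\|_{\mathbf B^{-1}}\le\mathcal L\|x-x'\|_{\mathbf B}^\nu$ for all $x,x'$, where $\nu\in[0,1]$.

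### 4.2 Matching Upper and Lower Bounds

We run Algorithm 2 of Kovalev (2026) with mini-batches. Let $x_0=\bar x_0=0$, $\mathbf S_0=\delta^2\mathbf I$ with $\delta>0$, and $\alpha_k=1+k/2$. For $k=0,\dots,K-1$, compute
$$\begin{aligned}
z_k&=\bar x_k+(x_k-\bar x_k)/\alpha_k,\qquad g_k=\alpha_k\hat\nabla f(z_k),\qquad\bar g_k=g_0+\dots+g_k,\\
x_{k+1}&=-\mathcal R\,[\mathrm{proj}_{\mathcal H}(\mathrm{out}(\bar g_k))+\mathbf S_k]^{-1/2}\bar g_k,\qquad\bar x_{k+1}=\bar x_k+(x_{k+1}-\bar x_k)/\alpha_k,\\
\tilde g_{k+1}&=\alpha_k\hat\nabla f(\bar x_{k+1}),\qquad\mathbf S_{k+1}=\mathbf S_k+\mathrm{proj}_{\mathcal H}(\mathrm{out}(\tilde g_{k+1}-g_k)).
\end{aligned}$$
The query points move by $\mathcal O(\mathcal R/k)$ per step, so many consecutive queries share one noise operator.

**Lemma 4.** *Under Assumptions 1 and 2,*
$$\mathbb E[f(\bar x_K)-f^*]=\mathcal O\bigg(\frac{\mathcal L\mathcal R^{1+\nu}}{K^{(1+3\nu)/2}}+\sigma\mathcal R\sqrt{\frac{\min\{K,1+\mathcal R/r\}}{Kb}}+\frac{\delta\mathcal R\dim\mathcal X}{K^2}\bigg).$$

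At $r=0$, this is in the spirit of d'Aspremont (2008): on a bounded domain, gradient errors do not accumulate under acceleration.

For the lower bound, place lock $i$ in row $i$ for $i=1,\dots,m$, and take $F=U$ and $\lambda=\nabla U$ in (6).

**Lemma 5.** *All $m$ locks are guards. For regular keys, in both geometries:*

**(i)** *$f_\circ$ satisfies Assumption 2 with $\mathbf B_0$ and the constant $340\,m^{(1+3\nu)/2}$.*

**(ii)** *The noise is $(13s,\tau)$-noise. If $m=1$, it is $(s,\infty)$-noise.*

**(iii)** *If $y(\hat x)\in\Omega_m$, then $f_\circ(\hat x)-\min_{Q_1}f_\circ>1/5$.*

Lemmas 2, 4 and 5 yield our main result.

**Theorem 1.** *Let $\sigma\ge0$, $r\in[0,\infty]$ and $\epsilon\le c\,\mathcal L\mathcal R^{1+\nu}$, and let $T$ be as in (1). In both geometries, the dimension-independent complexity under Assumptions 1 and 2 is*
$$\Theta\bigg(T+\min\Big\{T,\,1+\frac{\mathcal R}r\Big\}\frac{\sigma^2\mathcal R^2}{\epsilon^2}\bigg).$$
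*The lower bound holds for Gaussian noise and the known smoothness operator $\mathbf B_0$.*

Thus (1) extends to $r=\Omega(\mathcal R)$, and no further when noise dominates and $T$ is large. For $r\ge\mathcal R/T$, Lemma 4 with $b=1$ shows that the unmodified algorithm remains optimal without knowing $r$. For smaller $r$, it is optimal to estimate each of $T$ gradients separately. With the other parameters fixed and $\sigma>0$, the complexity at $r=0$ is $\Theta(\epsilon^{-2-2/(1+3\nu)})$. This is $\epsilon^{-5/2}$ for $\nu=1$ and $\epsilon^{-4}$ for $\nu=0$.

## 5 Optimal Complexity for Non-smooth Non-convex Problems

### 5.1 Problem and Assumptions

As in Kovalev (2026), a point $\hat x$ is *$(\gamma,\epsilon)$-stationary* if some random point $z$ satisfies $\mathbb Ez=\hat x$, $\mathbb E\rho(z-\hat x)\le\gamma$ and $\rho_*(\mathbb E\nabla f(z))\le\epsilon$. The goal is to find such a point.

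**Assumption 3.** The function $f$ is differentiable, $f(0)-\inf f\le\Delta$, and for some $\mathbf B\in\mathcal B$ we have $\|\nabla f(x)\|_{\mathbf B^{-1}}\le\mathcal G$ for all $x$.

### 5.2 Matching Upper and Lower Bounds

The upper bound combines Leon with the online-to-non-convex conversion of Cutkosky et al. (2023).

**Lemma 6.** *Let Assumptions 1 and 3 hold, let $\epsilon\le\min\{\mathcal G,\Delta/\gamma\}$, and put $T=\mathcal G^2/\epsilon^2$. The dimension-independent complexity is at most a constant times*
$$\frac\Delta{\gamma\epsilon}\bigg(T+\min\Big\{T,\,1+\frac\gamma r\Big\}\frac{\sigma^2}{\epsilon^2}\bigg).\tag{7}$$

For the lower bound, let $m$ be a multiple of 4. We use $J$ stages of $m$ locks. Lock $(t,j)$ lies in row $j$, and the locks are ordered lexicographically. With $\bar y_{tj}=[y_{tj}]_{-16}^{16}$, define
$$P_t=-\frac1m\sum_j\bar y_{tj},\qquad\chi_t=\big[\min\{8-P_t,\ P_1-8,\dots,P_{t-1}-8\}\big]_0^1,$$
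$$w_j=\sum_t\chi_t\bar y_{tj},\qquad\Phi_j=\Big(\sum_t(y_{tj}-1)_+^2\Big)^{1/2},\qquad\tilde F(y)=U(w)+U(\Phi)-18\sum_t[P_t]_6^{10}.$$
Here $P_t$ measures progress in stage $t$, and $\chi_t$ selects the first unfinished stage. The three terms of $\tilde F$ rule out stationary points within a stage, at large values of $y$, and between stages, respectively. The noise weights, defined almost everywhere, are
$$\tilde\lambda_{tj}=\partial_jU(w)\,\chi_t\mathbf 1\{|y_{tj}|<16\}+\partial_jU(\Phi)\,\frac{\partial\Phi_j}{\partial y_{tj}}.$$
Let $F$ and $\lambda$ in (6) be the convolutions of $\tilde F$ and $\tilde\lambda$ with a smooth probability density supported in the open Euclidean ball of radius $\tau$.

**Lemma 7.** *The locks $(t,j)$ with $j\le m/4$ are guards. For regular keys, in the spectral geometry:*

**(i)** *$f_\circ(0)-\inf f_\circ\le90J$ and $\|\nabla f_\circ\|_{\mathbf B_0^{-1}}\le4\sqrt m+68\sqrt J$.*

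**(ii)** *The noise is $(Cs,\tau)$-noise. If $m=4$, it is $(Cs,\infty)$-noise.*

**(iii)** *If $y(\hat x)\in\Omega_{(J,m/4)}$, then $\hat x$ is not $(\frac1{20},\frac1{13})$-stationary for $f_\circ$.*

**Theorem 2.** *Let $\sigma\ge0$, $r\in[0,\infty]$ and $\epsilon\le c\min\{\Delta/\gamma,\ \gamma\mathcal G^2/\Delta\}$. In the spectral geometry, the dimension-independent complexity under Assumptions 1 and 3 equals (7) up to absolute constants. The lower bound holds for Gaussian noise.*

The $\epsilon^{-3}$ bound of Kovalev (2026, Theorem 4) therefore needs the noise geometry to be stable only at the scale $\gamma$. At $r=0$, the noise term becomes $\Delta\mathcal G^2\sigma^2\gamma^{-1}\epsilon^{-5}$. The condition $\epsilon=\mathcal O(\gamma\mathcal G^2/\Delta)$ also appears in the lower bound of Cutkosky et al. (2023).

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Let $\hat x$ be the given point, or the query point if $\ell=1$. Condition on the history at the time $\hat x$ is determined. The $\eta_k$ are then martingale differences with $\mathbb E\|\eta_k\|^2_{\mathbf B(\hat x)^{-1}}\le\sigma^2/b$. Both claims follow from (2) and Jensen's inequality. ∎

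### A.2 Proof of Lemma 2

We first draw the instance at random and fix the algorithm's seed. Pad the run to $\Gamma\ell-1$ queries and count the output as one more. Split the queries into $\Gamma$ phases of length $\ell$.

**A modified run.** In phase $a$, write $i=i_a$ and answer each query with
$$F\qquad\text{and}\qquad\sum_{l<i}Z_l^*(\partial_lF\,a_l+s\lambda_l\zeta_l)+\partial_iF\,Z_i^*(a_i+s\zeta_i),$$
where $F,\nabla F,\lambda$ are evaluated at $(y_1(x),\dots,y_i(x),0,\dots,0)$. By Definition 1, this is the true answer whenever $y(x)\in\Omega_i$. If that inclusion holds for every query of the modified run, the two runs coincide by induction. It therefore suffices to analyze the modified run.

**Regularity.** The variables $\|v_i\|^2$ and $\langle v_i,u_i\rangle$ have means $1$ and $\sqrt{2/\pi}>3/4$, and variances $\mathcal O(1/d)$. The keys are thus regular except with probability $\mathcal O(I/d)$.

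**Later locks.** A query $x$ of phase $a$ is independent of $h_l$ for $l>i$. Bessel's inequality over the list of lock $l$ gives $\mathbb E\|Z_lx\|^2\le\Lambda^2/M$. By Markov's inequality, $\|Z_lx\|\le\tau/4$ for all such pairs $(x,l)$, except with probability $16I^2\ell\Lambda^2/(M\tau^2)$. For regular keys, this gives $|y_l(x)|\le\tau/4+2\|Z_lx\|\le\tau$.

**The current guard.** Condition on all $h_l$, on the other keys, and on all noise except the vectors $\zeta_i^{(1)},\dots,\zeta_i^{(\ell-1)}$ used in the first $\ell-1$ answers of phase $a$. Earlier phases do not involve $v_i$. Reveal in advance the observations $v_i-s\zeta_i^{(k)}$ for $k<\ell$.

Gaussian conditioning gives $v_i=\mu+v'$. Here $\mu\sim\mathcal N(0,\theta\mathbf I_d/d)$ is a function of the observations, and $v'\sim\mathcal N(0,(1-\theta)\mathbf I_d/d)$ is independent of them. We have $\theta=0$ if $\ell=1$, and otherwise
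$$\theta=\frac{\ell-1}{s^2+\ell-1}\le\frac1{128}.$$
By Chebyshev's inequality, $\|\mu\|\le1/8$ except with probability $2/d$.

Let $z^1,\dots,z^\ell$ be the images under $Z_i$ of the queries of this phase. Given the observations, answer $k<\ell$ depends on $v'$ only through $\langle v',z^k\rangle$. Apply Gram–Schmidt to $z^1,\dots,z^\ell$, inserting a new orthogonal unit vector by a fixed rule whenever $z^k$ lies in the current span. This yields orthonormal vectors $e_1,\dots,e_\ell$.

Each $e_k$ is determined by the observations and by $\langle v',e_1\rangle,\dots,\langle v',e_{k-1}\rangle$. Hence the variables $\langle v',e_k\rangle$ are independent $\mathcal N(0,(1-\theta)/d)$. Their squares sum to at most $1/64$, except with probability $64\ell/d$. On these two events,
$$\langle v_i,z^k\rangle\le\big(\tfrac18+\tfrac18\big)\|z^k\|\qquad\text{for all }k\le\ell,$$
so $y_i\ge0$ throughout the phase.

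**Conclusion.** The total failure probability is $\mathcal O\big(I\ell/d+I^2\ell\Lambda^2/(M\tau^2)\big)$, which is at most $0.1$ for suitable $d$ and $M$. Averaging over the seed and then fixing the best regular instance proves the lemma. ∎

### A.3 Proof of Lemma 3

The map $(a,b)\mapsto b+\phi(a-b)$ is convex, $C^1$ and non-decreasing in both arguments. Hence $U$ is convex and $C^1$. Put $q_j=\phi'(w_j'-U_{j+1})\in(0,1]$ for $j<m$, and $q_m=1$. Then $\partial_jU=q_j\prod_{l<j}(1-q_l)$, and these numbers sum to 1.

Let $E_j=e^{w_j'/\tau}$, $W_j=e^{U_j/\tau}$ and $W_{m+1}=0$. There are two cases:

- If $E_j<W_{j+1}$, then $q_j=E_j/W_{j+1}$ and $W_j=W_{j+1}e^{q_j}$.
- Otherwise, $q_j=1$ and $W_j=eE_j$.

In both cases $W_{j+1}+E_j\le W_j\le W_{j+1}+eE_j$ and $q_j\le eE_j/W_j$. Consequently,
$$\sum\nolimits_{l\ge j}E_l\le W_j\le e\sum\nolimits_{l\ge j}E_l.\tag{8}$$

**Approximation.** Use (8) with $j=1$, together with $5\tau m=1/4$ and $e\sum_{l\ge1}e^{-5l}<1$.

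**Masking.** On the given set, (8) yields $W_{j+1}\le e^{3-5j}/(e^5-1)<e^{-1-5j}\le E_j$. Hence $U_j=w_j'+\tau$ on a neighborhood of the set.

**Domination.** We may assume that $q_l<1$ for all $l<j$, since otherwise $\partial_jU=0$. Then $1-q_l\le e^{-q_l}=W_{l+1}/W_l$, so $\partial_jU\le eE_j/W_1\le e\pi_j(w)$. Finally, $\pi_j(w)\le e^{2\|w-\hat w\|_\infty/\tau}\pi_j(\hat w)$.

**Smoothness.** Differentiate along a line with direction $h$, where $\|h\|_\infty\le1$. We have $\dot U_j=q_jh_j+(1-q_j)\dot U_{j+1}\in[-1,1]$. Since $\log\phi'$ is $1/\tau$-Lipschitz, $|\dot q_j|\le2q_j/\tau$ almost everywhere. Thus
$$\ddot U_j\le q_j\cdot\tfrac4\tau+(1-q_j)\ddot U_{j+1},$$
and induction gives $\ddot U_1\le4/\tau$ almost everywhere. For a convex function on $\mathbb R^m$, the resulting quadratic upper bound is equivalent to (iv). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Let $f_k(x)=\alpha_k^2f(\bar x_k+(x-\bar x_k)/\alpha_k)$ and
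$$D_k=f_k(x_k)-f_k(x_{k+1})-\langle\nabla f_k(x_{k+1}),x_k-x_{k+1}\rangle.$$
Lemmas 2, 5 and 6 of Kovalev (2026) show that the iterates lie in $Q_{\mathcal R}$ and that
$$\mathbb E\Big[\alpha_{K-1}^2(f(\bar x_K)-f^*)+\sum\nolimits_{k<K}D_k\Big]\le\delta\mathcal R\dim\mathcal X+5\mathcal R\,\mathbb E\operatorname{tr}\sqrt{\mathbf S_K},\tag{9}$$
where we have relaxed the numerical constant to 5. This inequality holds for convex $f$ and unbiased noise of bounded variance, and it does not involve the value of that bound. It therefore applies here.

Write $\tilde g_{k+1}-g_k=d_k+\alpha_k\tilde\eta_k-\alpha_k\eta_k$, where $d_k=\nabla f_k(x_{k+1})-\nabla f_k(x_k)$ and $\eta_k,\tilde\eta_k$ are the mini-batch errors. Subadditivity of $\operatorname{tr}\sqrt{\cdot}$ and the triangle inequality give
$$\operatorname{tr}\sqrt{\mathbf S_K}\le\delta\dim\mathcal X+\|(d_k)\|_{\mathcal H}+\|(\alpha_k\eta_k)\|_{\mathcal H}+\|(\alpha_k\tilde\eta_k)\|_{\mathcal H}.$$

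**Gradient differences.** This step follows Kovalev (2026, Lemma 7). Each $f_k$ is Hölder smooth with the constant $A=\mathcal LK^{1-\nu}$. Put $\theta=\nu/(1+\nu)$. The standard inequality $\|d_k\|_{\mathbf B^{-1}}^{1+1/\nu}\le\frac{1+\nu}\nu A^{1/\nu}D_k$ gives $\|d_k\|_{\mathbf B^{-1}}\le2A^{1-\theta}D_k^\theta$. For $\nu=0$ the latter bound is immediate. By (2), concavity and Young's inequality,
$$\|(d_k)\|_{\mathcal H}\le2A^{1-\theta}K^{1/2-\theta}\Big(\sum D_k\Big)^\theta\le\frac1{5\mathcal R}\sum D_k+20\mathcal L\mathcal R^\nu K^{3(1-\nu)/2}.$$

**Noise.** Let $\kappa=\min\{K,1+\mathcal R/r\}$. Consider the indices $k<K$ with $2^a\le k+2<2^{a+1}$. For these, $\alpha_k\le2^a$, and both $z_k$ and $\bar x_{k+1}$ lie within $4\mathcal R/2^a$ of $\bar x_k$. Split the indices into at most $\lceil2^a/\ell\rceil$ consecutive windows of length at most
$$\ell=\max\big\{1,\lfloor2^a\min\{r,\mathcal R\}/(4\mathcal R)\rfloor\big\}.$$
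Note that $1\le2^a/\ell\le8\kappa$. If $\ell>1$, all queries of a window starting at $k_0$ lie within $r$ of $\bar x_{k_0}$. By Lemma 1, these indices contribute at most
$$\lceil2^a/\ell\rceil\,2^a\sigma\sqrt{\ell/b}=\mathcal O\big(2^{3a/2}\sigma\sqrt{\kappa/b}\big)$$
to the expectation of either noise term. The sum over $a$ is $\mathcal O(K^{3/2}\sigma\sqrt{\kappa/b})$.

Substitute both bounds into (9), cancel $\mathbb E\sum D_k$, and divide by $\alpha_{K-1}^2\ge K^2/4$. ∎

### B.2 Proof of Lemma 5

The guard property follows from Lemma 3(ii).

**(i)** The function $f_\circ$ is convex because $U$ is convex and non-decreasing and each $y_i$ is convex. Its gradient is $\sum_i\lambda_iZ_i^*a_i$, so (3) and (4) give $\|\nabla f_\circ\|_{\mathbf B_0^{-1}}\le2\sqrt m$.

Let $t=\max_i\|Z_i(x-x')\|\le\sqrt m\|x-x'\|_{\mathbf B_0}$. Between $x$ and $x'$, each $a_i$ changes by at most $t/(4\tau)$. By Lemma 3(iv), $\lambda$ changes by at most $8t/\tau$ in $\ell_1$. Hence
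$$\|\nabla f_\circ(x)-\nabla f_\circ(x')\|_{\mathbf B_0^{-1}}\le17\sqrt m\,t/\tau\le340m^2\|x-x'\|_{\mathbf B_0}.$$
The Hölder constant is therefore at most $(4\sqrt m)^{1-\nu}(340m^2)^\nu\le340m^{(1+3\nu)/2}$.

**(ii)** Take $\mathbf B(\hat x)=\mathbf B_p$ with $p=\pi(y(\hat x))$. If $\rho(x-\hat x)\le\tau$, then (3) and Lemma 3(iii) give $\lambda_j\le e^5p_j$. By (4),
$$\mathbb E\|\eta(x)\|^2_{\mathbf B_p^{-1}}=s^2\sum\nolimits_j\lambda_j^2/p_j\le e^5s^2\le(13s)^2.$$
For $m=1$, the sum equals 1 at every point.

**(iii)** By (5), the point $x^{\mathbf 1}$ lies in $Q_1$ and satisfies $y_i(x^{\mathbf 1})\le\frac14\sqrt{1+\tau^2}-\frac34<-0.49$ for all $i$. Lemma 3(i) gives $f_\circ(x^{\mathbf 1})<-0.49$ and $f_\circ(\hat x)\ge-1/4$. ∎

### B.3 Proof of Theorem 1

**Upper bound.** Let $\kappa=\min\{T,1+\mathcal R/r\}$. In Lemma 4, take $K=\lceil CT\rceil$, $b=1+\lceil C\kappa\sigma^2\mathcal R^2/(\epsilon^2T)\rceil$ and a small enough $\delta$. For large $C$, the expected error is at most $\epsilon/2$, and Markov's inequality applies. The method makes $2Kb$ queries, all in $Q_{\mathcal R}$.

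**Lower bound.** Let $f(x)=5\epsilon f_\circ(x/\mathcal R)$, with the oracle rescaled accordingly. By Lemma 5:

- Assumption 2 holds if $m\le c_0T$, where $c_0=1700^{-2}$.
- Assumption 1 holds if $s=0$. It also holds if $s\le\sigma\mathcal R/(65\epsilon)$ and either $m=1$ or $m\le\mathcal R/(20r)$.

For small $c$ we have $c_0T\ge1$. By Lemmas 2 and 5(iii), every successful algorithm needs $\Omega(m(1+s^2))$ queries. The choice $s=0$, $m=\lfloor c_0T\rfloor$ gives $\Omega(T)$. The choice
$$s=\frac{\sigma\mathcal R}{65\epsilon},\qquad m=\max\big\{1,\lfloor\min\{c_0T,\mathcal R/(20r)\}\rfloor\big\}$$
gives $\Omega(\kappa\sigma^2\mathcal R^2/\epsilon^2)$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 6

We use Theorem 3 of Kovalev (2026), with radius $\gamma/K$. For any $g_0,\dots,g_{K-1}$, Leon chooses $\xi_k\in Q_{\gamma/K}$ from $g_0,\dots,g_{k-1}$ so that
$$\sum\nolimits_k\langle g_k,\xi_k\rangle+\frac\gamma K\rho_*\Big(\sum\nolimits_kg_k\Big)\le\frac{C\gamma}K\big(\delta\dim\mathcal X+\|(g_k)\|_{\mathcal H}\big).\tag{10}$$

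Starting from 0, run epochs of $K$ steps, and restart Leon in each epoch. Within an epoch, set $x_{k+1}=x_k+\xi_k$ and $g_k=\hat\nabla f(z_k)$, where $z_k$ is uniform on the segment $[x_k,x_{k+1}]$. Then $\mathbb E\langle g_k,\xi_k\rangle=\mathbb E[f(x_{k+1})-f(x_k)]$. All $z_k$ of an epoch lie within $\gamma$ of their average.

Let $\kappa=\min\{K,1+\gamma/r\}$. Apply Lemma 1 to windows of length $\max\{1,\lfloor K\min\{r,\gamma\}/\gamma\rfloor\}$. It shows that $\mathbb E\|(\eta_k)\|_{\mathcal H}$ and $\mathbb E\rho_*(\sum_k\eta_k)$ are both $\mathcal O(\sigma\sqrt{K\kappa/b})$. By (2), we also have $\|(\nabla f(z_k))\|_{\mathcal H}\le\mathcal G\sqrt K$. Dividing (10) by $\gamma$ gives
$$\mathbb E\rho_*\Big(\frac1K\sum_k\nabla f(z_k)\Big)\le\frac{\mathbb E[f(x_0)-f(x_K)]}\gamma+\mathcal O\bigg(\frac{\mathcal G}{\sqrt K}+\sigma\sqrt{\frac\kappa{Kb}}+\frac{\delta\dim\mathcal X}K\bigg).$$

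Run $\lceil4\Delta/(\gamma\epsilon)\rceil$ epochs, and output the average of the $z_k$ in a uniformly random epoch. The first term telescopes and contributes at most $\epsilon/4$. The remainder is at most $\epsilon/4$ for suitable $K=\Theta(T)$, $b=\Theta(1+\kappa\sigma^2/(K\epsilon^2))$ and small $\delta$. Markov's inequality completes the proof. All points lie in a ball of radius $\mathcal O(\Delta/\epsilon)$. ∎

### C.2 Proof of Lemma 7

If $\chi_t>0$, then $t$ is the first index with $P_t\le8$. So at most one $\chi_t$ is non-zero.

The functions $P_t$ and $\chi_t$ are piecewise affine in $y$. On a piece where some $\chi_{t'}$ is non-constant, it equals $\pm(P_t-8)$ for one index $t$, and $P_t\in[7,9]$. The derivative of $U(w)$ with respect to $\chi_{t'}$ has absolute value at most 16. Therefore, almost everywhere,
$$\partial_{tj}\tilde F=\tilde\lambda_{tj}+\frac{\omega_t}m\mathbf 1\{|y_{tj}|<16\},\tag{11}$$
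where $\omega_t\in[2,34]$ if $6<P_t<10$, and $\omega_t=0$ otherwise. All terms in (11), including both summands of $\tilde\lambda_{tj}$, are non-negative. Moreover,
$$\|(\tilde\lambda_{tj})_t\|\le\partial_jU(w)+\partial_jU(\Phi),\qquad\text{and hence }\|\tilde\lambda\|\le2.\tag{12}$$

**Guards.** Let $j\le m/4$. Consider the set where $y_{tj}\ge-\tau$ and all later coordinates have absolute value at most $2\tau$. There $P_l\le4+2\tau<6$ for all $l\ge t$. Thus:

- $[P_l]_6^{10}$ is constant and $\omega_l=0$ for $l\ge t$;
- $\chi_l=0$ for $l>t$, and $\chi_1,\dots,\chi_t$ depend only on stages before $t$;
- $\Phi$ does not involve the later coordinates, since $2\tau<1$.

If $\chi_t=0$, then $w$ depends only on earlier stages. If $\chi_t>0$, then $w=\chi_t\bar y_{t\cdot}$ satisfies the hypothesis of Lemma 3(ii) at index $j$. In both cases, $\tilde F$ and $\tilde\lambda$ have the properties in Definition 1 almost everywhere on this set. The set contains the $\tau$-neighborhood of $\Omega_{(t,j)}$, so $F$ and $\lambda$ have these properties on $\Omega_{(t,j)}$.

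**(i)** We have $\tilde F\ge-16.5-180J$ everywhere, and $\tilde F\le2\tau-108J$ within distance $\tau$ of $y(0)=(\tau/4)\mathbf 1$. This bounds the gap by $90J$. By (11) and (12), $\|\nabla F\|\le2+34\sqrt{J/m}$. By (3) and (4), $\|\nabla f_\circ\|_{\mathbf B_0^{-1}}\le2\sqrt m\|\nabla F\|$.

**(ii)** Write $\hat y=y(\hat x)$. Each product $\chi_t\bar y_{tj}$ is 17-Lipschitz in $\|\cdot\|_\infty$, and at most two stages contribute to $w(y)-w(\hat y)$. Hence $w$ is 34-Lipschitz from $\|\cdot\|_{\rm row}$ to $\|\cdot\|_\infty$. The map $\Phi$ is 1-Lipschitz between these norms.

Take $p=\frac12[\pi(w(\hat y))+\pi(\Phi(\hat y))]$. If $\rho(x-\hat x)\le\tau$, the convolution defining $\lambda(y(x))$ involves only points with $\|y-\hat y\|_{\rm row}\le3\tau$. By (12) and Lemma 3(iii), $\|(\lambda_{tj})_t\|\le Cp_j$. Now (4) gives $\mathbb E\|\eta(x)\|^2_{\mathbf B_p^{-1}}\le C^2s^2$. For $m=4$, (4) and (12) give $\mathbb E\|\eta(x)\|^2_{\mathbf B_0^{-1}}\le16s^2$ everywhere.

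**(iii)** Let $\hat y=y(\hat x)$ and $\hat P_t=P_t(\hat y)$. The hypothesis implies $\hat P_J<6$. We claim that some $\beta\ge0$ with $\|\beta\|_{\rm row}=1$ satisfies
$$\langle\nabla\tilde F(y),\beta\rangle\ge\tfrac13\qquad\text{for almost all }y\text{ with }\|y-\hat y\|_{\rm row}\le\tfrac14.\tag{13}$$
By non-negativity, it suffices to obtain this bound from one term of (11). Let $A=\max_j\Phi_j(\hat y)$.

*Case 1: $A\ge2$.* Take $\beta=(\hat y-1)_+/A$, so that $\Phi(\hat y-A\beta)=0$. The function $V=U\circ\Phi$ is convex, and its gradient is the second summand of $\tilde\lambda$. By Lemma 3(i), $V(y)\ge A-\frac12$ and $V(y-A\beta)\le\frac14$. Hence $\langle\nabla V(y),\beta\rangle\ge(A-\frac34)/A\ge\frac58$.

In the remaining cases $A<2$, so all coordinates of $\hat y$ are at most 3.

*Case 2: some $\hat P_t\in[6.5,9.5]$.* Let $\beta$ be the indicator of stage $t$. Let $q$ be the fraction of indices $j$ with $\hat y_{tj}\le-15$. Then $15q-3(1-q)\le9.5$, so $q<0.7$. The other indices satisfy $|y_{tj}|<16$, and $P_t(y)\in(6,10)$. The last term of (11) therefore contributes at least $2\cdot0.3$.

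*Case 3: no $\hat P_t$ lies in $[6.5,9.5]$.* Let $t$ be the first index with $\hat P_t<6.5$, and let $\beta$ be the indicator of stage $t$. Then $\chi_t(y)=1$, so $w=\bar y_{t\cdot}$ and $\max_jw_j\ge-P_t(y)\ge-6.75$. By convexity and Lemma 3(i),
$$\langle\nabla U(w),w\rangle\ge U(w)-U(0)\ge-7.$$
Let $q$ be the mass that $\nabla U(w)$ puts on $\{j:w_j=-16\}$. Then $-16q+4(1-q)\ge-7$, so $q\le0.55$. The first summand of $\tilde\lambda$ contributes $1-q\ge0.45$. This proves (13).

Since $\tau\le1/80$, convolution gives $\langle\nabla F(y),\beta\rangle\ge1/3$ whenever $\|y-\hat y\|_{\rm row}\le1/5$. Also, $\nabla F\ge0$ everywhere. By (3) and (5), every $z\in\mathcal X$ satisfies
$$\langle\nabla f_\circ(z),-x^\beta\rangle\ge\tfrac12\langle\nabla F(y(z)),\beta\rangle\ge\tfrac16\mathbf 1\{\rho(z-\hat x)\le\tfrac1{10}\}.$$
If $\mathbb E\rho(z-\hat x)\le1/20$, the indicator has expectation at least $1/2$. Since $\rho(x^\beta)=1$, we conclude that $\rho_*(\mathbb E\nabla f_\circ(z))\ge1/12>1/13$. ∎

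### C.3 Proof of Theorem 2

The hypothesis implies $\epsilon\le c\,\mathcal G$ and $1/c\le\Delta/(\gamma\epsilon)\le cT$, where $T=\mathcal G^2/\epsilon^2$. In particular, Lemma 6 gives the upper bound.

For the lower bound, let $f(x)=260\gamma\epsilon\,f_\circ(x/(20\gamma))$, with the oracle rescaled accordingly. The $(\gamma,\epsilon)$-stationary points of $f$ correspond to the $(\frac1{20},\frac1{13})$-stationary points of $f_\circ$.

Put $J=\lfloor\Delta/(23400\gamma\epsilon)\rfloor$ and $c_0=10^{-6}$. For small $c$, we have $1\le J\le c_0T$ and $c_0T\ge4$. By Lemma 7:

- Assumption 3 holds if $m\le c_0T$.
- Assumption 1 holds if $s=0$. It also holds if $s\le\sigma/(13C\epsilon)$ and either $m=4$ or $m\le\gamma/r$.

There are $Jm/4$ guards, so Lemmas 2 and 7(iii) force $\Omega(Jm(1+s^2))$ queries. The choice $s=0$, $m=4\lfloor c_0T/4\rfloor$ gives the first term of (7). The choice
$$s=\frac\sigma{13C\epsilon},\qquad m=4\max\big\{1,\lfloor\tfrac14\min\{c_0T,\gamma/r\}\rfloor\big\}$$
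gives the second. ∎
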